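# OPTIMAL ALLOCATION FOR THE SCALARIZED PARETO SET ESTIMATOR IS NP-HARD TO APPROXIMATE ON UNIFORM WEIGHT GRIDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Pareto set can be estimated by collecting the systems that win at least one of finitely many Chebyshev scalarizations. Feldman, Hunter, and Pasupathy (2015) derived the false inclusion rate of this estimator and left its false exclusions unanalyzed. We study the full allocation problem for normal output with known parameters and correlated objectives. Equal allocation among $r$ systems is always within a factor $r$ of the optimal decay rate. We prove that guaranteeing a factor $r^{1-\varepsilon}$ is NP-hard on the standard uniform weight grid, and that guaranteeing $r-r^{\varepsilon}$ is NP-hard on its subsets. This holds for every fixed number $d\ge4$ of objectives, and for $d=3$ with an indifference zone. On geometric grids the problem is polynomial for every fixed $d$. We also solve those authors' hybrid allocation problem in polynomial time. Without an indifference zone, and with weights that retrieve the Pareto set, exactly one quarter of the hybrid rate can be guaranteed.

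## 1 INTRODUCTION

In multi-objective ranking and selection, a simulation budget is divided among finitely many systems in order to identify the non-dominated ones. Following Glynn and Juneja (2004), an allocation is judged by the exponential rate at which the probability of misclassification decays.

Feldman, Hunter, and Pasupathy (2015), henceforth FHP, proposed scalarization as a route to tractability. They fix a finite set of Chebyshev weights and consider the *scalarized estimator*, which returns the systems that appear best under some weight. Its false exclusions proved hard to analyze, as did the false inclusions of the *naive estimator*, which returns the systems that appear non-dominated. FHP therefore optimize a hybrid, Problem Q, which pairs naive exclusion with scalarized inclusion. They leave open the scalarized exclusion rate, the choice of weights, the decomposition of their non-convex inner problem, and the mismatch between the hybrid rate and either estimator.

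Our main result is that the missing exclusion term can be intractable even with few objectives. Unless P = NP, no polynomial-time allocation rule for the scalarized estimator has a worst-case guarantee essentially better than that of equal allocation. The difficulty depends on the weights: it occurs on the usual uniform grid and disappears on a geometric grid. Table 1 gives the details. We also determine how much of the hybrid rate an estimator can deliver.

Table 1: Complexity of static allocation for $r$ independent normal systems with known parameters and $d$ objectives. Loss is the optimal rate divided by the rate achieved. Equal allocation has loss at most $r$.

| Rate to be maximized | Weights | Objectives | Result |
|---|---|---|---|
| Scalarized estimator | uniform grid | fixed $d\ge4$, or $d=3$ with an indifference zone | loss $r^{1-\varepsilon}$ is NP-hard |
| Scalarized estimator | subset of a uniform grid | same | loss $r-r^{\varepsilon}$ is NP-hard |
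| Scalarized estimator | geometric grid | fixed $d$ | polynomial |
| Scalarized estimator | any | $d=2$ | polynomial |
| Naive estimator | none | fixed $d$ | polynomial |
| Hybrid (Problem Q) | any | any $d$ | polynomial |

Later work has concentrated on the naive estimator. Feldman and Hunter (2018) and Applegate et al. (2020) characterize its optimal allocation under correlation and give fast approximations. Crepon, Garivier, and Koolen (2024) evaluate its rate in polynomial time for fixed $d$ and identity covariance, and §5 adapts their cell enumeration. Kone, Jourdan, and Kaufmann (2025) handle correlation by avoiding that evaluation. Drugan and Nowé (2014) study bandit algorithms that take a union of scalarized winners. Chen et al. (2025) identify the winner of each objective separately, which needs only pairwise rates. We know of no earlier hardness result for allocation under the scalarized estimator.

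Our reduction borrows two ideas. Covering a line by movable intervals of unequal lengths is a known source of NP-hardness in sensor placement (Czyzowicz et al. 2010). Repeatedly discarding one of several candidate subproblems is a technique from the theory of membership-comparable sets (Beigel, Kummer, and Stephan 1995, Ogihara 1995).

### 1.1 Problem Formulation

System $\ell\in\{1,\dots,r\}$ has mean $y_\ell\in\mathbb R^d$, and all objectives are minimized. Let $\mathcal P$ be the Pareto set. For an indifference zone $\delta\in[0,\infty)^d$, define as in FHP
$$\mathcal N_i(\delta)=\{\ell:|y_{\ell k}-y_{ik}|\le\delta_k\text{ for all }k\},\qquad \mathcal P(\delta)=\bigcup_{i\in\mathcal P}\mathcal N_i(\delta).$$

Let $\mathcal W\subset(0,\infty)^d$ be finite, and put $f_w(x_\ell)=\max_k w_kx_{\ell k}$. At a configuration $x=(x_1,\dots,x_r)$, system $\ell$ *wins* $w$ if $f_w(x_\ell)<f_w(x_h)$ for all $h\ne\ell$.

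An allocation is a probability vector $\alpha$. With budget $n$, system $\ell$ receives $n\alpha_\ell$ replications, ignoring rounding, and has sample mean $\hat Y_\ell$. The scalarized estimator returns the systems that win some weight at $\hat Y$.

### 1.2 Assumptions

**Assumption 1** All means are positive, and no two Pareto systems tie on any objective.

**Assumption 2** All replications are independent. Those of system $\ell$ have law $N(y_\ell,\Sigma_\ell)$ with $\Sigma_\ell$ positive definite.

**Assumption 3** The weights retrieve $\mathcal P$. That is, at $y$ each Pareto system wins some $w\in\mathcal W$, and no other system minimizes $f_w$ for any $w\in\mathcal W$.

An *instance* consists of rational $y$, $\Sigma$, $\delta$ and $\mathcal W$ satisfying these assumptions. The weights are listed explicitly, so polynomial time includes polynomial dependence on $|\mathcal W|$.

## 2 WEIGHT SETS FOR CHEBYSHEV SCALARIZATION

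### 2.1 Uniform Grids

The *uniform grid* $\mathcal U_N$ is the set of vectors of $d$ positive integers with sum $N$. Up to scaling, it is the positive part of the simplex lattice of Das and Dennis (1998). Scaling a weight does not change its winner, so $\mathcal U_N$ is also one way to discretize the positive part of the sphere, as FHP suggest.

### 2.2 Geometric Grids

Call $\mathcal W$ *lattice-closed* if, for each $k$, the set $\mathcal W^k=\{w/w_k:w\in\mathcal W\}$ is closed under coordinatewise maximum and minimum. For $d=2$ every weight set has this property, since $\mathcal W^k$ is a chain.

A *geometric grid* is a set $\{(\beta^{n_1},\dots,\beta^{n_d}):n_l\in\{0,\dots,N\}\}$ with $\beta>1$. It is lattice-closed. Indeed, the exponent vectors of $\mathcal W^k$ are the integer vectors with $n_k=0$ and $|n_l-n_{l'}|\le N$ for all $l,l'$, and these conditions survive maxima and minima.

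For such weight sets, $d$ competitors suffice to exclude a system.

**Lemma 1** Let $\mathcal W$ be lattice-closed and let $H$ be a set of systems. Suppose that for each $w\in\mathcal W$ some $h\in H$ has $f_w(x_h)\le f_w(x_i)$. Then a subset of $H$ of size at most $d$ has the same property.

*Proof.* Let $V_k=\{w\in\mathcal W^k:w_lx_{il}\le x_{ik}\text{ for all }l\}$. Every weight is a multiple of an element of some $V_k$, and $f_w(x_i)=x_{ik}$ on $V_k$. It suffices to find one system for each nonempty $V_k$.

The set $V_k$ is closed under maximum and minimum. Let $v$ be its greatest element if $x_{ik}\ge0$, and its least element otherwise. Choose $h\in H$ with $v_lx_{hl}\le x_{ik}$ for all $l$. Then for all $w\in V_k$ and all $l$,
$$w_lx_{hl}\le(w_l/v_l)\,x_{ik}\le x_{ik}.\qquad\blacksquare$$

## 3 MISCLASSIFICATION EVENTS AND THEIR RATES

Define the following sets of configurations:
$$\begin{aligned}
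\mathrm{Dom}_i&=\{x:\exists h\notin\mathcal N_i(\delta),\ x_h\le x_i\},\\
\mathrm{Lose}_i&=\{x:\forall w\in\mathcal W\ \exists h\notin\mathcal N_i(\delta),\ f_w(x_h)\le f_w(x_i)\},\\
\mathrm{Und}_j&=\{x:\forall h\ne j\ \exists k,\ x_{jk}\le x_{hk}\},\\
\mathrm{Win}_j&=\{x:\exists w\in\mathcal W\ \forall h\ne j,\ f_w(x_j)\le f_w(x_h)\}.
\end{aligned}$$
With unions over $i\in\mathcal P$ and $j\notin\mathcal P(\delta)$, the naive, Chebyshev and hybrid misclassification sets are
$$E_{\rm N}=\bigcup_i\mathrm{Dom}_i\cup\bigcup_j\mathrm{Und}_j,\qquad
E_{\rm C}=\bigcup_i\mathrm{Lose}_i\cup\bigcup_j\mathrm{Win}_j,\qquad
E_{\rm Q}=\bigcup_i\mathrm{Dom}_i\cup\bigcup_j\mathrm{Win}_j.$$
We disregard the trivial case in which they are empty.

FHP compare $j$ only with members of $\mathcal P(\delta)$, which gives the same union over $j$. Their display of scalarized exclusion uses one competitor for all weights. The estimator also drops $i$ when different systems beat it on different weights, so in $\mathrm{Lose}_i$ the competitor may depend on $w$. For $\delta=0$, the event $\{\hat Y\in E_{\rm C}\}$ is, up to a null set, the event that the scalarized estimator differs from $\mathcal P$.

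Let $I_\ell(x_\ell)=\frac12(x_\ell-y_\ell)^\top\Sigma_\ell^{-1}(x_\ell-y_\ell)$. For $\bullet\in\{\mathrm{N},\mathrm{C},\mathrm{Q}\}$ put
$$z_\bullet(\alpha)=\inf_{x\in E_\bullet}\sum_\ell\alpha_\ell I_\ell(x_\ell),\qquad z_\bullet^*=\sup_\alpha z_\bullet(\alpha).$$
Each of the four sets above is the closure of its interior, as one sees by raising all coordinates of $x_i$ or lowering all coordinates of $x_j$. For $\alpha>0$, the Gaussian large deviations principle therefore shows that $z_\bullet(\alpha)$ is the decay rate of $P\{\hat Y\in E_\bullet\}$. Problem Q is the maximization of $z_{\rm Q}$. Since $E_{\rm Q}\subseteq E_{\rm N}\cap E_{\rm C}$, we have $z_{\rm Q}\ge\max(z_{\rm N},z_{\rm C})$.

The *loss* of $\alpha$ is $z^*_{\rm C}/z_{\rm C}(\alpha)$. It is the factor by which the budget must grow for $\alpha$ to match the optimal error exponent. Equal allocation has loss at most $r$, because $1/r\ge\alpha_\ell/r$ for every allocation $\alpha$ and every $\ell$.

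## 4 A LOWER BOUND FOR ALLOCATION ON UNIFORM GRIDS

Theorem 1 states that the guarantee of equal allocation can hardly be improved.

**Theorem 1** Fix $d\ge3$ and $\varepsilon\in(0,1)$. Unless P = NP, no polynomial-time algorithm returns an allocation with

- (i) loss at most $r^{1-\varepsilon}$ on every instance whose weight set is a uniform grid; or
- (ii) loss at most $r-r^\varepsilon$ on every instance whose weight set is a subset of a uniform grid.

For $d\ge4$, both statements hold for instances with $\delta=0$.

In the proof, objectives 2 and 3 encode the endpoints of an interval. Negative correlation between them lets the interval slide cheaply while its length stays nearly fixed. A target system is at risk of exclusion only if the sliding intervals can tile a prescribed set. An allocation must recognize such targets in order to beat equal allocation.

### 4.1 Patterns

Let $a_1,\dots,a_s$ be positive integers with sum $S$, where $s\ge3$. A *pattern* is a tuple $b$ of at most $s$ positive integers with sum $S$. It is *feasible* if the $a_i$ can be partitioned into groups whose sums are the entries of $b$. Deciding feasibility contains 3-Partition, so it is NP-hard even with the numbers written in unary (Garey and Johnson 1979).

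Let $X(b)\subset\{1,\dots,2S-1\}$ consist of runs of consecutive integers of lengths $b_1,b_2,\dots$, starting at $1$, with one integer omitted between successive runs. Then $|X(b)|=S$. The pattern is feasible if and only if $X(b)$ can be tiled by blocks of consecutive integers of sizes $a_1,\dots,a_s$.

### 4.2 Construction

Given patterns $b^1,\dots,b^m$, put $c_t=3St$, $X_t=c_t+X(b^t)$ and $e_t=\max X_t$. A *hole* is an integer in $(c_t,e_t)\setminus X_t$ for some $t$.

The systems are one *floor*, $s$ *sliders*, one *plug* for each hole, $m$ *targets* and one *ceiling*. The floor, sliders and plugs are called *helpers*. They are numbered $\ell=1,\dots,r-m-1$, with the floor first. Set
$$\tau=\frac1{8r^2},\quad \sigma=3S(m+s+1),\quad U=4r^2\sigma,\quad M=U+\frac{U^2+5r}{\tau},\quad N=2M+d-2.$$

For part (i), take $\mathcal W=\mathcal U_N$. Here $r\le ms+s+2$. The grid contains the weights
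$$w(j)=(1,M+j,M-j,1,\dots,1),\qquad j\in\mathbb Z,\ |j|<M.$$
For part (ii), omit the plugs, so that $r=m+s+2$, and delete $w(j)$ from $\mathcal U_N$ for every hole $j$. The analysis below covers both versions.

Write the first three coordinates of a system's objective vector as
$$(M^2+\eta,\ M-\rho,\ M+\lambda).$$
We call $\eta$ its *height* and $[\lambda,\rho]$ its *interval*, allowing $\lambda>\rho$. Table 2 gives the means.

Table 2: Means in the hard instance, where $\ell$ is the number of a helper.

| System | Height | Interval | Each objective $k\ge4$ |
|---|---|---|---|
| floor | $\ell=1$ | $[\frac12,-\frac12]$ | $M^2/(2U+2\ell+2)$ |
| slider $i$ | $\ell$ | $[-3Si-\frac14,\ -3Si+a_i-\frac34]$ | $M^2/(2U+2\ell+2)$ |
| plug for hole $j$ | $\ell$ | $[j-\frac14,\ j+\frac14]$ | $M^2/(2U+2\ell+2)$ |
| target $t$ | $2r+t$ | $[c_t-r\tau,\ e_t+\frac14]$ | $M^2-t$ |
| ceiling | $4r$ | $[1-U,\ U-1]$ | $1$ |

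Sliders have covariance $\tau^2\mathrm{Id}+\sigma^2vv^\top$, where $v=(0,-1,1,0,\dots,0)$. All other systems have covariance $\tau^2\mathrm{Id}$. Moving along $v$ translates the interval. Translating a slider from its mean by at most $\sigma$ gives $I_\ell\le\frac12$.

Take $\delta=0$ if $d\ge4$, and $\delta=(r,2\sigma,2\sigma)$ if $d=3$. In both cases, the neighborhood of a target contains neither a helper nor the ceiling. For $d=3$, the neighborhood of each helper contains all helpers. For fixed $d$, the instance can be written down in time polynomial in $m$ and $S$.

### 4.3 Analysis

A system *contains* the integer $j$ if $\lambda\le j\le\rho$. It *misses* $j$ if $j\le\lambda-\tau$ or $j\ge\rho+\tau$. Let
$$B=\{x:I_\ell(x_\ell)<r^4/2\text{ for all }\ell\}.$$
On $B$, every nonzero linear function of $x_\ell$ is less than $r^2$ standard deviations from its mean. Thus a slider's endpoints move by less than $2r^2\sigma$, and its length $\rho-\lambda$ changes by less than $\frac14$. All other coordinates move by less than $\frac18$.

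**Lemma 2** The following hold at every $x\in B$.

- (a) Heights lie in $(0,5r)$ and keep the order of their means. Objectives $k\ge4$ are at most $M^2$. All endpoints lie in $[-U,U]$, and all but the ceiling's lie in $[3-U,U-3]$.
- (b) The floor misses every integer. A plug contains its hole and misses all other integers. Target $t$ contains $c_t+1,\dots,e_t$ and misses all integers outside $[c_t,e_t]$. The integers not missed by slider $i$ lie in a block of $a_i$ consecutive integers.
- (c) For $|j|<M$, a system that contains $j$ has $f_{w(j)}=M^2+\eta$, and a system that misses $j$ has $f_{w(j)}\ge M^2+5r$. Hence a system wins $w(j)$ if it contains $j$ and all lower systems miss $j$.

*Proof.* Parts (a) and (b) follow from Table 2 and the bounds just given. For the last claim in (b), the integers not missed lie in $(\lambda-\tau,\rho+\tau)$. This interval has length less than $a_i-\frac12+\frac14+2\tau\le a_i$.

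For (c), if $j\le\rho$ then $(M+j)(M-\rho)\le M^2-\rho^2\le M^2$. If $j\ge\rho+\tau$ then
$$(M+j)(M-\rho)\ge M^2-\rho^2+\tau(M-\rho)\ge M^2-U^2+\tau(M-U)=M^2+5r.$$
The term $(M-j)(M+\lambda)$ is symmetric, and (a) handles the remaining terms. ∎

We write $\alpha_t$ and $I_t$ for the share and rate function of target $t$.

**Lemma 3**

- (a) Every system is Pareto, and Assumptions 1–3 hold.
- (b) If $x\in B\cap E_{\rm C}$, then for some $t$ the pattern $b^t$ is feasible and $I_t(x_t)\ge r^2/2$.
- (c) If $b^t$ is feasible, then $z_{\rm C}(\alpha)\le\frac12\alpha_t(r+1)^2+\frac12$ for every $\alpha$.

*Proof.* Let $w^\circ=(N-d+1,1,\dots,1)$. On $B$, the first coordinate of each system is its largest, so $f_{w^\circ}$ ranks the systems by height.

(a) At $y$, the floor wins $w^\circ$. By Lemma 2, slider $i$ wins $w(-3Si)$, the plug for $j$ wins $w(j)$, target $t$ wins $w(c_t)$, and the ceiling wins $w(U-2)$. A system that wins a weight is Pareto, so Assumption 3 holds. The means in Table 2 are positive and distinct on each objective, and the covariances are positive definite.

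(b) All systems are Pareto, so $x\in\mathrm{Lose}_\ell$ for some $\ell$. The ceiling wins $w(U-2)$ throughout $B$, so $\ell$ is not the ceiling.

We next rule out helpers. If $d=3$, a helper strictly beats every system outside its neighborhood on $w^\circ$. If $d\ge4$, put $u=2U+2\ell+1<4U$ and consider
$$w=(1,\ M-U-\ell,\ M-U-\ell,\ u,\ 1,\dots,1)\in\mathcal W.$$
For helper $\ell$, the second and third terms of $f_w$ are at most $(M-U)(M+U)\le M^2$. The fourth is at most
$$u\Big(\frac{M^2}{u+1}+\frac18\Big)\le M^2-\frac{M^2}{4U}+\frac U2\le M^2.$$
Thus $f_w(x_\ell)=M^2+\eta_\ell$, which strictly beats every higher system. Every lower system is a helper with a smaller number, and its fourth term is at least
$$u\Big(\frac{M^2}{u-1}-\frac18\Big)\ge M^2+\frac{M^2}{4U}-\frac U2\ge M^2+5r.$$
Both displays use $M^2/(4U)\ge M\ge U+5r$. Hence helper $\ell$ wins $w$.

So $\ell$ is a target $t$, and it wins no weight. By Lemma 2, it would win $w(j)$ for any $j\in X_t\cup\{c_t\}$ that it contains and all sliders miss. It contains $X_t$, so the sliders' blocks cover $X_t$. Their total size is $S=|X_t|$, so they tile $X_t$. Therefore $b^t$ is feasible and all sliders miss $c_t$. It follows that the target does not contain $c_t$. Its left endpoint has then moved by more than $r\tau$, which gives $I_t(x_t)\ge r^2/2$.

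(c) Starting from $y$, translate the sliders by at most $\sigma$ each so that together they contain $X_t$. Move the left endpoint of target $t$ to $c_t+\tau$. The resulting $x$ lies in $B$ and satisfies $\sum_\ell\alpha_\ell I_\ell(x_\ell)\le\frac12\alpha_t(r+1)^2+\frac12$. We check that a helper or the ceiling ties or beats the target on every $w\in\mathcal W$.

*Case 1: $w_1\ge2$.* Then $w_2,w_3\le2M-2\le w_1(M-1)$. The floor's second and third coordinates equal $M+\frac12$, so those terms of its $f_w$ are below its first term. On every other objective the floor is smaller than the target. Hence the floor ties or beats the target.

*Case 2: $w=w(j)$ with $c_t<j\le e_t$.* A slider or a plug contains $j$, and it is lower than the target.

*Case 3: any other weight with $w_1=1$.* Either $w=w(j)$ for an integer that the target misses, or $w_k\ge2$ for some $k\ge4$. In both cases the target has $f_w\ge M^2+5r$. The ceiling has first term $M^2+4r$ and is smaller than the target on all other objectives. Hence the ceiling ties or beats the target.

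Thus $x\in E_{\rm C}$. ∎

**Lemma 4** If $b^t$ is the only feasible pattern among $b^1,\dots,b^m$, then every allocation with $\alpha_t\le1/m$ has loss greater than $m-4$.

*Proof.* Give $r^{-2}$ to every system other than target $t$, and give the remainder, which is at least $1-1/r$, to target $t$. Under this allocation, configurations outside $B$ cost at least $r^2/2$. By Lemma 3(b), those in $B\cap E_{\rm C}$ cost at least $(1-1/r)r^2/2$. Hence $z^*_{\rm C}\ge(r^2-r)/2$. Lemma 3(c) and $m+1\le r$ now give
$$\frac{z_{\rm C}^*}{z_{\rm C}(\alpha)}\ge\frac{m(r^2-r)}{(r+1)^2+m}\ge m\,\frac{r-1}{r+3}>m-4.\qquad\blacksquare$$

### 4.4 Proof of Theorem 1

Suppose that an algorithm as in (i) or (ii) exists. Take $m=(4s)^{\lceil1/\varepsilon\rceil}$, so that $m^\varepsilon\ge4s$. In version (i), $r\le2ms$, and so
$$r^{1-\varepsilon}\le2s\,m^{1-\varepsilon}\le m/2\le m-4.$$
In version (ii), $r-r^\varepsilon\le m+s+2-4s\le m-4$. In either version, the algorithm has loss at most $m-4$ on the constructed instances.

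The algorithm can now *prune* any list of at least $m$ patterns. Choose $m$ of them, build the instance, run the algorithm, and delete a pattern whose target has the smallest share. That share is at most $1/m$. By Lemma 4, the deleted pattern was not the only feasible one among the $m$. Pruning therefore preserves whether the list contains a feasible pattern.

A *split* of a pattern replaces one entry by two positive integers with the same sum. A pattern has at most $S$ splits. A pattern with fewer than $s$ entries is feasible if and only if one of its splits is, because some group in a witnessing partition has at least two members. A pattern with $s$ entries is feasible if and only if it is a rearrangement of $(a_1,\dots,a_s)$.

To decide whether $b$ is feasible, start with the list $\{b\}$. While its patterns have fewer than $s$ entries, replace them by all their splits and prune until fewer than $m$ remain. Then test the survivors directly. There are at most $s$ rounds, each with at most $mS$ calls on instances of polynomial size. This decides an NP-hard problem in polynomial time. ∎

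## 5 TRACTABLE ALLOCATION PROBLEMS

We first give the decomposition that FHP sought for their inner problem. Choosing an objective separately for each of $p$ competitors yields $d^p$ convex programs. Lemma 5 shows that $1+p(d-1)$ suffice.

**Lemma 5** Fix a system $j$ and a nonempty set $H$ of other systems. In each case below, one can list in polynomial time polyhedra contained in $E$ such that, for every $\alpha$, the infimum of $\sum_\ell\alpha_\ell I_\ell$ over their union equals its infimum over $E$.

- (a) $E=\{x:f_w(x_j)\le f_w(x_h)\ \forall h\in H\}$ for a given $w$, with $d$ arbitrary. At most $1+|H|(d-1)$ polyhedra are needed.
- (b) $E=\{x:\forall h\in H\ \exists k,\ x_{jk}\le x_{hk}\}$, with $d$ fixed.

*Proof.* Let $C$ be the line $\{(\theta/w_1,\dots,\theta/w_d):\theta\in\mathbb R\}$ in case (a), and $C=\mathbb R^d$ in case (b). Then $x\in E$ if and only if there are $q\in C$ and $\kappa:H\to\{1,\dots,d\}$ with
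$$x_j\le q\quad\text{and}\quad x_{h\kappa(h)}\ge q_{\kappa(h)}\ \text{ for all }h\in H.$$
For fixed $\kappa$ this defines a polyhedron $E_\kappa\subseteq E$. Its inequalities are $w_lx_{jl}\le w_{\kappa(h)}x_{h\kappa(h)}$ for all $l,h$ in case (a), and $x_{j\kappa(h)}\le x_{h\kappa(h)}$ for all $h$ in case (b).

Let $\sigma_{hk}^2$ be the $k$th diagonal entry of $\Sigma_h$. Whatever the correlations,
$$\min\{I_h(x_h):x_{hk}\ge q_k\}=\tfrac12\max\{0,(q_k-y_{hk})/\sigma_{hk}\}^2.$$
Let $\kappa_q(h)$ be the least $k$ minimizing $(q_k-y_{hk})/\sigma_{hk}$. If $x\in E$ has witness $q$, we can replace each $x_h$, without increasing $I_h$, to obtain a point of $E_{\kappa_q}$. So only the maps $\kappa_q$ with $q\in C$ are needed.

On a line, each set $\{q:\kappa_q(h)=k\}$ is an interval. Hence $\kappa_q(h)$ changes at most $d-1$ times, which gives the count in (a).

Finally, $\kappa_q$ is determined by the signs of the rational polynomials
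$$q_k-y_{hk}\qquad\text{and}\qquad(q_k-y_{hk})^2/\sigma_{hk}^2-(q_l-y_{hl})^2/\sigma_{hl}^2.$$
The sign vectors realized by rational polynomials of bounded degree in a fixed number of variables can be listed in polynomial time (Basu, Pollack, and Roy 2006). We apply this with one variable in (a) and $d$ variables in (b). ∎

**Theorem 2** Let $\gamma\in(0,1)$. An allocation with $z_\bullet(\alpha)\ge(1-\gamma)z_\bullet^*$ can be computed in time polynomial in the instance size and $\log(1/\gamma)$ in each of these cases:

- (i) $\bullet=\mathrm Q$, for arbitrary $d$ and $\mathcal W$;
- (ii) $\bullet=\mathrm N$, for fixed $d$;
- (iii) $\bullet=\mathrm C$, for fixed $d$ and lattice-closed $\mathcal W$. This includes all geometric grids, and all weight sets when $d=2$.

*Proof.* We first replace $E_\bullet$ by polynomially many polyhedra without changing $z_\bullet$. Each $\mathrm{Dom}_i$ is a union of at most $r$ polyhedra. Lemma 5 handles $\mathrm{Und}_j$, and handles $\mathrm{Win}_j$ one weight at a time.

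In case (iii), Lemma 1 writes $\mathrm{Lose}_i$ as a union over sets $T$ of at most $d$ systems outside $\mathcal N_i(\delta)$, with terms
$$\{x:\forall w\in\mathcal W\ \exists h\in T,\ f_w(x_h)\le f_w(x_i)\}.$$
Each term is closed and involves at most $d(d+1)$ variables. Membership is determined by the signs of the linear forms $w_kx_{hk}-w_lx_{il}$. So each term is the union of the closures of the sign cells that it contains. These polyhedra can be listed in polynomial time as in Lemma 5.

Thus $z_\bullet(\alpha)$ is the least value of polynomially many convex quadratic programs, each solvable exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). A minimizer $x$ supplies the supergradient $(I_\ell(x_\ell))_\ell$ of the concave function $z_\bullet$. With this oracle, the ellipsoid method maximizes $z_\bullet$ to any additive accuracy in time polynomial in the input size and the number of accuracy bits (Grötschel, Lovász, and Schrijver 1988). Equal allocation determines $z_\bullet^*$ within a factor $r$, which converts additive accuracy to relative accuracy. ∎

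## 6 THE ATTAINABLE FRACTION OF THE HYBRID RATE

Problem Q is tractable, but its objective is not in general the rate of either estimator. We now ask how much of it any estimator can deliver. In this section $\delta=0$, and $\mathrm{Dom}_\ell=\{x:\exists h\ne\ell,\ x_h\le x_\ell\}$ for every system $\ell$. By Assumption 1, this agrees with §3 on Pareto systems.

For $\alpha>0$, measure distances in the norm $\|x\|^2=\frac12\sum_\ell\alpha_\ell x_\ell^\top\Sigma_\ell^{-1}x_\ell$, and define
$$\tilde{\mathcal P}=\{\ell:\operatorname{dist}(\hat Y,\mathrm{Win}_\ell)\le\operatorname{dist}(\hat Y,\mathrm{Dom}_\ell)\}.$$
This estimator uses the covariances but not the true means. It is computable in polynomial time by Lemma 5(a), applied with $\hat Y$ in place of $y$. The constant in Theorem 3 is the familiar one from testing between two normal means at their midpoint.

**Theorem 3** Let $\delta=0$.

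- (i) For every instance and every $\alpha>0$, we have $P\{\tilde{\mathcal P}\ne\mathcal P\}\le P\{\chi^2_{rd}\ge n z_{\rm Q}(\alpha)/2\}$. Hence the error probability decays at rate at least $z_{\rm Q}(\alpha)/4$.
- (ii) For every $c>1/4$ there are two instances with $r=d=2$, differing only in their means, and an allocation $\alpha>0$, with the following property. Any procedure that uses at most $n$ replications and is not told the means, whether sequential or not, satisfies $\liminf_n-\frac1n\log P\{\text{error}\}<c\,z_{\rm Q}(\alpha)$ on one of the two instances.

*Proof.* (i) Suppose that $i\in\mathcal P$ is omitted. Assumption 3 gives $y\in\mathrm{Win}_i$, so
$$\operatorname{dist}(\hat Y,\mathrm{Dom}_i)<\operatorname{dist}(\hat Y,\mathrm{Win}_i)\le\|\hat Y-y\|.$$
Therefore $\sqrt{z_{\rm Q}(\alpha)}\le\operatorname{dist}(y,\mathrm{Dom}_i)\le2\|\hat Y-y\|$. If $j\notin\mathcal P$ is included, then $y\in\mathrm{Dom}_j$, and the same argument applies with the two sets exchanged. The claim follows because $2n\|\hat Y-y\|^2$ has law $\chi^2_{rd}$.

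(ii) Fix a rational $\gamma\in(0,\frac12)$. Take $\mathcal W=\{(1,2),(2,1)\}$, $y_2=(2,8)$, and either $y_1=(2-\gamma,1)$ or $y_1=(4+\gamma,1)$. The Pareto sets are $\{1\}$ and $\{1,2\}$ respectively, and $\mathcal W$ retrieves both. Let all coordinates be independent, with variance $1$ for objective 1 of system 1 and variance $\gamma^3/4$ otherwise. Let $\alpha=(1-\gamma,\gamma)$.

Moving any low-variance coordinate by $\gamma$ or more costs at least $2$. Suppose that all three move by less. Then $x_{12}<x_{22}$, which rules out $\mathrm{Dom}_1$. In the first instance, $\mathrm{Win}_2$ requires $x_{11}\ge x_{22}/2>4-\gamma/2$. In the second, $\mathrm{Dom}_2$ requires $x_{11}\le x_{21}<2+\gamma$. Either way $x_{11}$ moves by more than $2$. Hence $z_{\rm Q}(\alpha)\ge2(1-\gamma)$ in both instances.

Any procedure can be run from $n$ replications of each system. It then gives a test between two unit-variance normal means that differ by $2+2\gamma$. By the Neyman–Pearson lemma, one of its two error probabilities is at least $\Phi(-(1+\gamma)\sqrt n)$, where $\Phi$ is the standard normal distribution function. On one instance the lower limit is therefore at most $(1+\gamma)^2/2$. This is less than $2c(1-\gamma)$ for small $\gamma$. ∎

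In this example, moving $x_{11}$ by $\gamma$ shows that $z_{\rm N}^*\le\gamma^2/2$ in the first instance and $z_{\rm C}^*\le\gamma^2/2$ in the second. So neither estimator considered by FHP guarantees any positive fraction of the hybrid rate.

## 7 CONCLUDING REMARKS

For normal output and a fixed number of objectives, scalarizing the estimator can turn a polynomial allocation problem into one where equal allocation has essentially the best efficient guarantee. There are two ways around this. A geometric grid keeps the scalarized estimator tractable. Alternatively, if Assumption 3 can be trusted, Problem Q together with $\tilde{\mathcal P}$ delivers a quarter of the hybrid rate on any weight set.

Theorem 1 is a worst-case result about static allocations. Its instances use two objectives with correlation close to $-1$, and weights near the boundary of the simplex. We have not settled the case $d=3$ with $\delta=0$, or the case of independent objectives.

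## REFERENCES

Applegate, E. A., G. Feldman, S. R. Hunter, and R. Pasupathy. 2020. "Multi-objective Ranking and Selection: Optimal Sampling Laws and Tractable Approximations via SCORE". *Journal of Simulation* 14.

Basu, S., R. Pollack, and M.-F. Roy. 2006. *Algorithms in Real Algebraic Geometry*. 2nd ed. Springer.

Beigel, R., M. Kummer, and F. Stephan. 1995. "Approximable Sets". *Information and Computation* 120.

Chen, Z., P. N. Karthik, Y. M. Chee, and V. Y. F. Tan. 2025. "Optimal Multi-Objective Best Arm Identification with Fixed Confidence". arXiv:2501.13607.

Crepon, É., A. Garivier, and W. M. Koolen. 2024. "Sequential Learning of the Pareto Front for Multi-objective Bandits". In *Proc. of AISTATS*. arXiv:2501.17513.

Czyzowicz, J., E. Kranakis, D. Krizanc, I. Lambadaris, L. Narayanan, J. Opatrny, L. Stacho, J. Urrutia, and M. Yazdani. 2010. "On Minimizing the Sum of Sensor Movements for Barrier Coverage of a Line Segment". In *Proc. of ADHOC-NOW*.

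Das, I., and J. E. Dennis. 1998. "Normal-Boundary Intersection: A New Method for Generating the Pareto Surface in Nonlinear Multicriteria Optimization Problems". *SIAM Journal on Optimization* 8.

Drugan, M. M., and A. Nowé. 2014. "Scalarization Based Pareto Optimal Set of Arms Identification Algorithms". In *Proc. of IJCNN*.

Feldman, G., and S. R. Hunter. 2018. "SCORE Allocations for Bi-objective Ranking and Selection". *ACM Transactions on Modeling and Computer Simulation* 28.

Feldman, G., S. R. Hunter, and R. Pasupathy. 2015. "Multi-objective Simulation Optimization on Finite Sets: Optimal Allocation via Scalarization". In *Proc. of the 2015 Winter Simulation Conference*.

Garey, M. R., and D. S. Johnson. 1979. *Computers and Intractability*. Freeman.

Glynn, P. W., and S. Juneja. 2004. "A Large Deviations Perspective on Ordinal Optimization". In *Proc. of the 2004 Winter Simulation Conference*.

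Grötschel, M., L. Lovász, and A. Schrijver. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.

Kone, C., M. Jourdan, and E. Kaufmann. 2025. "Pareto Set Identification with Posterior Sampling". In *Proc. of AISTATS*. arXiv:2411.04939.

Kozlov, M. K., S. P. Tarasov, and L. G. Khachiyan. 1980. "The Polynomial Solvability of Convex Quadratic Programming". *USSR Computational Mathematics and Mathematical Physics* 20.

Ogihara, M. 1995. "Polynomial-Time Membership Comparable Sets". *SIAM Journal on Computing* 24.
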